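\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Extreme fluctuations of bulk spectra of overlapping stochastic Gaussian Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{KZ}, Kuan and Zhou describe the global fluctuations of overlapping, stochastically evolving Wishart matrices by a three--dimensional Gaussian field. We show that this field also governs the extreme fluctuations in the bulk. The entries are real or complex Gaussian processes, not necessarily Markov, whose time correlations are non--negative and satisfy a triangle inequality. We compare the free energy of the log--characteristic polynomials with that of the Gaussian field, down to a constant multiple of the eigenvalue spacing, with an error that does not depend on the number of submatrices and times. For a $d$--dimensional family of contiguous submatrices, times and bulk energies, we deduce that the maxima of the centered eigenvalue counting function and of the centered log--characteristic polynomial, suitably normalized, equal $\sqrt{2d}\,(\log L-\frac{3}{4d}\log\log L)$ up to a tight error. Corners with Ornstein--Uhlenbeck entries have $d=3$, and rougher evolutions give non--integer $d$.
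\end{abstract}

\section{Introduction and Main Results}

\subsection{Motivation}

The eigenvalue counting functions of the corners of a random matrix form a random surface which fluctuates like the Gaussian free field. When the entries evolve in time, the surface moves. In \cite{Bo}, its fluctuations are identified with a three--dimensional Gaussian field in the Wigner case. Overlapping Wishart matrices are treated at a fixed time in \cite{DP} and under stochastic evolution in \cite{KZ}, the latter with a view towards growth models in $2+1$ dimensions \cite{BF,Zh}. These theorems concern finitely many polynomial test functions, and the limit is only a distribution. They therefore leave open a basic question about a moving surface: how far does it ever get from its limit shape?

For a log--correlated Gaussian field on a box of side $L$ in $\mathbb{Z}^d$, the maximum is
\begin{equation}\label{mL}
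m_L=\sqrt{2d}\,\Big(\log L-\frac{3}{4d}\log\log L\Big)
\end{equation}
up to a tight error \cite{DRZ}. For a single random matrix ($d=1$), the same behavior was predicted in \cite{FHK,FS}. For circular ensembles, tightness is proven in \cite{CMN} and convergence in \cite{PZ}, and the limit is identified in \cite{LNPZ}. For Hermitian ensembles, the leading order is found in \cite{LP,CFLW,BLZ}, with the Laguerre unitary counting function in \cite{LY}, and the second order is found for Jacobi matrices in \cite{AZ}. For $d=2$, multiplicative chaos and leading--order extremes of matrix diffusions with $\beta=2$ are obtained in \cite{BoFa,Ke}. We know of no earlier result on the extremes of the three--dimensional field. The second--order results above rely on recursions with independent coefficients, and the two--dimensional ones use determinantal structure. Neither is available here. For evolving minors, determinantal formulas are known along space--like paths \cite{FF}, and the spectra of three consecutive minors of a Hermitian Brownian motion do not even form a Markov process \cite{ANvM}.

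In the present work, we compare the whole spectral field with the Gaussian field at once, through their free energies. We interpolate as in \cite{Ka,GT,Ch}, along the characteristics of an auxiliary matrix Brownian motion as in \cite{HL,SW}. The errors are then resolvent fluctuations at points sampled from a random Gibbs measure. The main step is to prove local laws for one and two resolvents \emph{at these sampled points}. This removes all union bounds, and with them all logarithmic losses. At deterministic points, local laws without logarithmic loss were derived from loop equations in \cite{BMP}; for products of resolvents and for correlated pairs of matrices, see \cite{CES,Ko}.

\subsection{Main Results}

Let $\beta\in\{1,2\}$ and $\sigma=2/\beta-1$. Fix a small $\kappa>0$, and let $L$ be a large integer. Let $Z_{ij}(t)$, $i,j\geq1$, be independent copies of a continuous centered Gaussian process on a compact metric space $\mathcal T$. It is real if $\beta=1$, and has independent identically distributed real and imaginary parts if $\beta=2$. Write $c(t,t')=\E Z_{11}(t)\overline{Z_{11}(t')}$, and assume $c(t,t)=1$ and
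\begin{equation}\tag{A}
c\geq0,\qquad |c(t,t'')-c(t',t'')|\leq\kappa^{-1}\big(1-c(t,t')+L^{-1}\big),\qquad \E\sup_t|Z_{11}(t)|\leq\kappa^{-1}.
\end{equation}

A submatrix is indexed by $a=(I,J,t)$, where $I,J\subset\{1,\dots,\lfloor L/\kappa\rfloor\}$ are arbitrary sets with at least $\kappa L$ elements. Put $\mu=|I|/L$, $\nu=|J|/L$, $B_a=(Z_{ij}(t))_{i\in I,j\in J}$ and $W_a=B_a^*B_a/L$. Let $\mathrm{MP}_a$ be the Marchenko--Pastur law which approximates the spectrum of $W_a$, including any atom at $0$. For $0<\theta<\pi$ and $\eta>0$, define
$$
z=\mu+\nu+2\sqrt{\mu\nu}\cosh(\eta+\ii\theta),\qquad X_a(\theta,\eta)=\Tr\log(z-W_a)-|J|\int\log(z-x)\,\mathrm{MP}_a(dx).
$$
At $\eta=0$ we take boundary values. Then $z$ runs over the bulk, $\Re X_a$ is the centered value of $\log|\det(z-W_a)|$, and $\pi^{-1}\Im X_a$ is the centered height function, namely the number of eigenvalues larger than $z$ minus $|J|\,\mathrm{MP}_a(z,\infty)$.

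The overlap of two submatrices and the Gaussian field are
$$
R(a,a')=c(t,t')^2\frac{|I\cap I'|\,|J\cap J'|}{\sqrt{|I|\,|I'|\,|J|\,|J'|}},\qquad
\cG_a(\theta,\eta)=\frac\sigma2\log(1-\omega^2)+\sqrt{\frac2\beta}\sum_{k\geq1}\frac{\xi_k(a)}{\sqrt k}\,\omega^k,\qquad \omega=e^{-\eta-\ii\theta},
$$
where the $\xi_k$ are independent centered real Gaussian fields with $\E\xi_k(a)\xi_k(a')=R(a,a')^k$.

\begin{theorem}\label{compare}
Assume \textup{(A)} and fix $\Lambda>0$. There is $C=C(\kappa,\Lambda)$ such that the following holds for $C/L\leq\eta\leq1/C$. Let $\varrho$ be any nonzero finite measure on the points $p=(a,\theta,\lambda)$ with $\theta\in[\kappa,\pi-\kappa]$, $\lambda\in\mathbb C$ and $|\lambda|\leq\Lambda$. Put $F(X)=\log\int e^{\Re(\lambda X_a(\theta,\eta))}\varrho(dp)$. Then for every $\phi\in C^2(\mathbb R)$ with bounded first and second derivatives,
$$
\big|\E\phi(F(X))-\E\phi(F(\cG))\big|\leq\frac{C}{\sqrt{L\eta}}\big(\|\phi'\|_\infty+\|\phi''\|_\infty\big).
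$$
\end{theorem}

The next two theorems concern the unsmoothed field. Fix $0<\theta_0<\theta_1<\pi$ and $\varepsilon\in\{1,\ii,-\ii\}$, and set
$$
h_a(\theta,\eta)=\sqrt\beta\,\Re\big(\varepsilon X_a(\theta,\eta)\big),\qquad \cM(\mathcal A)=\sup_{a\in\mathcal A}\ \sup_{\theta_0\leq\theta\leq\theta_1}h_a(\theta,0).
$$
The three values of $\varepsilon$ give the characteristic polynomial and the deviations of the height function in both directions.

Let $\mathcal Q$ be a compact parallelepiped of dimension $d_0\in\{0,\dots,4\}$ in $\{u\in\mathbb R^4:0\leq u_1<u_2,\ 0\leq u_3<u_4\}$. Let $\mathcal A_L(\mathcal Q)$ consist of all $(I,J,t)$ with $I=\mathbb Z\cap(u_1L,u_2L]$, $J=\mathbb Z\cap(u_3L,u_4L]$, $u\in\mathcal Q$ and $t\in\mathcal T$. For $\mathcal T=[0,1]$ and $0<\alpha\leq1$, consider the condition
\begin{equation}\tag{B}
c\geq0,\qquad 1-c(t,t')\geq\kappa|t-t'|^\alpha,\qquad |c(t,t'')-c(t',t'')|\leq\kappa^{-1}|t-t'|^\alpha .
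\end{equation}
It implies (A) with a smaller $\kappa$, and it holds for $c(t,t')=e^{-|t-t'|^\alpha}$.

\begin{theorem}\label{max}
Assume either that $\mathcal T=[0,1]$, that \textup{(B)} holds and $d=1+d_0+1/\alpha$, or that $\mathcal T$ is a single point and $d=1+d_0$. Then, with $m_L$ as in \eqref{mL}, the random variables $\cM(\mathcal A_L(\mathcal Q))-m_L$ are tight as $L\to\infty$.
\end{theorem}

To leading order, no geometric assumption on the family is needed.

\begin{theorem}\label{lead}
Assume \textup{(A)}, and let $\mathcal A_L$ be any nonempty set of at most $L^{1/\kappa}$ indices. Let $m(\mathcal A_L)$ be the expected maximum of $\sqrt\beta\,\Re(\varepsilon\cG_a(\theta,1/L))$ over $a\in\mathcal A_L$ and $\theta\in[\theta_0,\theta_1]\cap L^{-1}\mathbb Z$. Then $(\cM(\mathcal A_L)-m(\mathcal A_L))/\log L\to0$ in probability.
\end{theorem}

\textbf{Remark}. The covariance of $\cG_a$ with $\overline{\cG_{a'}}$ is $-\frac2\beta\log(1-R(a,a')\omega\overline{\omega'})$, so the time correlation appears inside the logarithm. In the formula printed in \cite{KZ} it multiplies the logarithm. The two dependences agree at equal times and on the first mode, and we do not use that formula. We do not prove convergence in law of the maximum, and we do not treat the spectral edges, quaternionic entries, or $\alpha>1$. Section 3 gives an application to multiplicative chaos and an extension to some non--Gaussian entries.

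\section{Proofs}

The letter $C$ denotes constants which may depend on the fixed parameters and on the order of a moment, but not on $L$, $\eta$ or $\varrho$. We write $x\asymp y$ for $y/C\leq x\leq Cy$. Directly from the definition,
\begin{equation}\label{overlap}
1-R(a,a')\asymp1-c(t,t')+\frac{|I\triangle I'|+|J\triangle J'|}{L}.
\end{equation}
By weak approximation, it suffices to prove Theorem \ref{compare} for finitely supported $\varrho$. In Sections 2.1--2.3 we may thus assume that all matrices are linear functions of a finite--dimensional Gaussian vector.

\subsection{An auxiliary flow}

Restrict the array to its first $\lfloor L/\kappa\rfloor+L$ rows and columns. Realize it as the value at $s=1$ of a Brownian motion $(Z_s)_{0\leq s\leq1}$, whose entries have covariance $\min(s,s')c(t,t')$. Suppressing $s$, put
$$
H(t)=\frac1{\sqrt L}\begin{pmatrix}0&Z_s(t)\\Z_s(t)^*&0\end{pmatrix}.
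$$
Row indices of the array have \emph{type} $1$ and column indices have type $2$. For $b\in\{1,2\}$, let $E_b$ be the projection onto the indices of type $b$, and let $\hat b=3-b$. For a point $p$, let $\Pi^p$ be the projection onto $I\sqcup J$, and let $H^p=\Pi^pH(t)\Pi^p$. We write $j\in\Pi^p$ for $j\in I\sqcup J$.

Put $\mu_1=\mu$, $\mu_2=\nu$ and $w=\omega/\sqrt{\mu\nu}$, so that $zw=(1+\mu w)(1+\nu w)$. Define
$$
M_b=-\frac{1+\mu_{\hat b}w}{\sqrt z},\qquad z_b=\sqrt z+(1-s)\mu_{\hat b}M_{\hat b},\qquad \mathsf z_s=z_1E_1+z_2E_2,\qquad \eta_s=\eta+1-s .
$$
Then
\begin{equation}\label{dyson}
M_1M_2=w,\qquad z_b+s\mu_{\hat b}M_{\hat b}=-1/M_b .
\end{equation}
At $\eta=0$ we have $z>0$ and $\Im w<0$. So for $\eta\leq1/C$, compactness gives $\Im M_b\asymp|M_b|\asymp|z_b|\asymp1$, and hence $\Im z_b\asymp\eta_s$.

Let $G=G^p$ be the inverse of $H^p-\mathsf z_s$ on the range of $\Pi^p$, extended by zero. It is symmetric when $\beta=1$. Put
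$$
g_b=L^{-1}\Tr E_bG,\qquad f_b=g_b-\mu_bM_b,\qquad \Gamma=1+|g_1|+|g_2| .
$$
Since $\Im G=G(\Im\mathsf z_s)G^*=G^*(\Im\mathsf z_s)G$,
\begin{equation}\label{ward}
G^*G+GG^*\leq C\eta_s^{-1}\Im G,\qquad \|G\|\leq C/\eta_s,\qquad \|G\|_\HS^2\leq CL\Gamma/\eta_s .
\end{equation}

With principal logarithms and traces over the range of $\Pi^p$, let
$$
X^p_s=\Tr\log(H^p-\mathsf z_s)-\Tr\log(-\mathsf z_0)-sL\mu\nu w .
$$
Then $X_0^p=0$, and we claim $X^p_1=X_a(\theta,\eta)$. Indeed, $\int(z-x)^{-1}\mathrm{MP}_a(dx)=w/(1+\nu w)$, which integrates to
\begin{equation}\label{MP}
|J|\int\log(z-x)\,\mathrm{MP}_a(dx)=L\big(\mu\nu w-\nu\log w-(\mu-\nu)\log(1+\nu w)\big).
\end{equation}
Also $\det(H^p-\mathsf z_1)/\det(-\mathsf z_0)=(1+\nu w)^{|I|-|J|}w^{|J|}\det(z-W_a)$. The branches agree at $H^p=0$, and so everywhere. Finally, It\^o's formula gives
\begin{equation}\label{ito}
dX^p_s=\Tr(G\,dH^p)-\Big(Lf_1f_2+\frac\sigma L\Tr E_1GE_2G\Big)ds .
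\end{equation}

\subsection{Local laws under the Gibbs measure}

Fix $s\in(0,1]$, and write $K=L\eta_s$ and $Y^p=\Re(\lambda X_s^p)$. Given the matrices, let $p_1,\dots,p_4$ be independent samples from the probability measure $\varpi(dp)\propto e^{Y^p}\varrho(dp)$. A numerical superscript $r$ on $G,H,Y,\Gamma$ and similar quantities refers to $p_r$. We also allow a random index $\mathbf j$ whose conditional law, given everything else, is a deterministic function of $(p_1,p_2)$. The norm $\|\cdot\|_k$ is the $L^k$ norm over all of this randomness. Throughout, $k$ is even and $K$ is larger than a constant depending on $\kappa,\Lambda,k$. For fixed $L$, all functions below grow at most polynomially in the Gaussian variables.

Let $\cD$ be a vector field in the Gaussian variables, with complex coefficients. Call $U$ the \emph{divergence} of $\cD$ if $\E[UV]=\E[\cD V]$ for all smooth $V$ which grow polynomially together with their derivatives.

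\begin{lemma}\label{moment}
Suppose that for each value of $(p_1,p_2,p_3,\mathbf j)$ we have $A=U+\mathcal E$, where $U$ is the divergence of $\cD$. Then
$$
\|A\|_k\leq C\Big(\|\mathcal E\|_k+\max_{r\leq4}\|\cD Y^r\|_k+\big\||\cD A|+|\cD\bar A|\big\|_{k/2}^{1/2}\Big).
$$
\end{lemma}

\begin{proof}
Take $V=\bar A|A|^{k-2}\prod_{r\leq3}\frac{d\varpi}{d\varrho}(p_r)$. The logarithmic derivative of the product is $\sum_{r\leq3}\cD Y^r-3\int\cD Y^p\,\varpi(dp)$, and the integral is an average over $p_4$. Integrate over $p_1,p_2,p_3,\mathbf j$ and apply H\"older's inequality:
$$
\|A\|_k^k\leq\|A\|_k^{k-1}\Big(\|\mathcal E\|_k+6\max_{r\leq4}\|\cD Y^r\|_k\Big)+k\|A\|_k^{k-2}\big\||\cD A|+|\cD\bar A|\big\|_{k/2}.\qedhere
$$
\end{proof}

Let $e_j$ and $e_{ij}$ denote the coordinate vectors and matrix units. Gaussian integration by parts says that $H^p_{ij}$ is the divergence of the constant vector field $D^p_{ij}$ given by
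$$
D^p_{ij}H^q=S^{pq}_{ij}(e_{ji}+\sigma e_{ij}).
$$
Here $S^{pq}_{ij}=s\,c(t_p,t_q)/L$ if $i,j$ have opposite types and both lie in $\Pi^p$ and in $\Pi^q$, and $S^{pq}_{ij}=0$ otherwise. Hence, for a matrix--valued function $T$,
\begin{equation}\label{div}
\sum_{i,j}\big(H^p_{ij}T_{ji}-D^p_{ij}T_{ji}\big)\quad\text{is the divergence of}\quad\sum_{i,j}T_{ji}D^p_{ij}.
\end{equation}

\begin{lemma}\label{average}
We have $\|f_b^r\|_k\leq C/K$ and $\|\Gamma^r\|_k\leq C$. This remains true if each $Y^p$ is modified by a bounded smooth function of $H^p$, as long as $|dY^p|\leq C\|G^p\|_\HS\|dH^p\|_\HS$.
\end{lemma}

\begin{proof}
Work at $p=p_1$. From $\Tr E_1H^pG=\Tr E_2GH^p$ we get $\mu_1+z_1g_1=\mu_2+z_2g_2$. With \eqref{dyson}, this gives $z_1f_1=z_2f_2$, and then
$$
A:=\mu_1+z_1g_1+sg_1g_2=f_1(sg_2+v),\qquad v=\frac{\sqrt z\,(1+s\nu w)}{(1+\nu w)(1+s\mu w)}.
$$
The function $\psi(x)=-\arg(1+xw)$ increases from $\psi(0)=0$. At $\eta=0$ we have $\psi(\mu)+\psi(\nu)=\theta$, so $\arg v=\psi(\nu)-\psi(s\nu)+\psi(s\mu)\in(0,\theta]$. By compactness, $\Im v\geq1/C$ for small $\eta$. Since $\Im g_2\geq0$, we obtain $|f_1|+|f_2|\leq C|A|$.

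Apply \eqref{div} with $T=L^{-1}E_2GE_1$. The divergence is $A+O(L^{-2}\|G\|_\HS^2)$, and $\|\cD H^r\|_\HS\leq2L^{-2}\|G\|_\HS$. By \eqref{ward},
$$
|\mathcal E|\leq\frac{C\Gamma}{K},\qquad |\cD Y^r|\leq\frac{C\sqrt{\Gamma\,\Gamma^r}}{K},\qquad |\cD A|+|\cD\bar A|\leq C\Big(\frac{\Gamma}{K}\Big)^2 .
$$
All the samples have the same law, so Lemma \ref{moment} gives $\|A\|_k\leq C\|\Gamma\|_k/K\leq C(1+\|A\|_k)/K$. For large $K$ the claim follows.
\end{proof}

Put $M^p_j=M_b$ if $j\in\Pi^p$ has type $b$, and $M^p_j=0$ if $j\notin\Pi^p$. The usual equation for $G_{jj}$ is nonlinear, and its moment estimates do not close for bounded $K$. We use rotation invariance instead, which gives a linear equation.

\begin{lemma}\label{entry}
For $r\leq4$, we have $\|G^r_{\mathbf j\mathbf j}-M^r_{\mathbf j}\|_k\leq CK^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal N=1+\sup_t\|H(t)\|$. For unit vectors $x,y$, the process $x^*Z(t)y$ has the law of $Z_{11}(t)$. So (A), Gaussian concentration and a net argument give
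\begin{equation}\label{norm}
\PP(\mathcal N>x)\leq e^{-Lx^2/C}\qquad(x\geq C).
\end{equation}
Write $j=\mathbf j$ and $\Theta^p=1+\Im G^p_{jj}+\Im(H(t_p)G^pH(t_p))_{jj}$. Fix $r\leq3$, and abbreviate $G=G^r$ and $H=H(t_{p_r})$. By \eqref{ward}, the $j$th rows and columns of $G$, $GH$, $HG$ and $HGH$ have norm at most $C\mathcal N(\Theta^r/\eta_s)^{1/2}$. The same holds at every other point.

Let $\mathcal C$ be the set of indices which have the type of $j$, and which lie in $\Pi^r$ if and only if $j$ does. Because of the $L$ extra rows and columns, $|\mathcal C|\geq\kappa L$. For $i\in\mathcal C$, define a vector field by $\mathcal L_{ij}H(t)=[e_{ij}-\sigma e_{ji},H(t)]$ for all $t$. Its divergence is zero, by the orthogonal or unitary invariance of the array.

Let $Q$ be $G$ or $HGH$. The matrices $e_{ij},e_{ji}$ commute with $\Pi^r$ and $\mathsf z_s$, so $\mathcal L_{ij}Q=[e_{ij}-\sigma e_{ji},Q]$. In particular, $\mathcal L_{ij}Q_{ij}=Q_{jj}-Q_{ii}$. Therefore
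$$
A=Q_{jj}-\frac1{|\mathcal C|}\sum_{i\in\mathcal C}Q_{ii}\quad\text{is the divergence of}\quad\cD=-\frac1{|\mathcal C|}\sum_{i\in\mathcal C}Q_{ij}\mathcal L_{ij}.
$$
The field $\cD$ acts on $H(t)$, $Q$ and $Q^*$ by commutation with $\Omega=ve_j^{\mathsf T}-\sigma e_jv^{\mathsf T}$, where $v$ is supported on $\mathcal C$ and $\|v\|\leq C\|Qe_j\|/L$. It annihilates the partial traces over $\mathcal C$. Moreover, $\cD X^q_s=\Tr\Omega[H(t_q),G^q]$, and the same holds for $\overline{X^q_s}$ with $(G^q)^*$. The row and column bounds now give
$$
|\cD Y^q|\leq C\mathcal N^2\sqrt{\Theta^r\Theta^q}/K,\qquad |\cD A|+|\cD\bar A|\leq C\mathcal N^2\Theta^r/K .
$$
Since $\Theta^p\leq CL\mathcal N^2$ and $\Gamma\leq CL$, the bound \eqref{norm} lets us replace $\mathcal N$ by a constant in all norms.

Let $x=\max_{r\leq3}\|\Theta^r\|_k$. The index $\mathbf j$ depends only on $(p_1,p_2)$, so $\Theta^4$ and $\Theta^3$ have the same law. Lemma \ref{moment} gives $\|A\|_k\leq C(x/K+\sqrt{x/K})$. The average of $\Im Q_{ii}$ over $\mathcal C$ is at most $C\mathcal N^2\Gamma^r$, so $x\leq C(1+x/K+\sqrt{x/K})$. For large $K$ we conclude that $x\leq C$ and $\|A\|_k\leq CK^{-1/2}$. When $Q=G$, the average over $\mathcal C$ is $g_b/\mu_b$ or $0$, and Lemma \ref{average} completes the proof.
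\end{proof}

Now let $G=G^1$, let $p'$ be $p_1$ or $p_2$, and let $G'$ be $G^{p'}$ or $(G^{p'})^*$. Set $\tau=0$ in the first case and $\tau=1$ in the second. Primes denote the data of $p'$, with all scalars conjugated if $\tau=1$. Put $c=c(t,t')$ and $k_b=M_bM_b'L^{-1}\Tr E_b\Pi\Pi'$, so that $c^2k_1k_2=R(a,a')\omega\omega'$.

\begin{lemma}\label{two}
For $b=1,2$,
$$
\Big\|\frac1L\Tr E_bGE_{\hat b}G'-\frac{sck_1k_2}{1-s^2c^2k_1k_2}\Big\|_2\leq\frac{C}{\eta_s\sqrt K}.
$$
\end{lemma}

\begin{proof}
By the symmetry between rows and columns, it suffices to treat $\Phi_1$, where
$$
T=GE_2G',\qquad \Phi_b=L^{-1}\Tr E_bT,\qquad \mathcal R_b=\Phi_b-k_b(\mathbf 1_{b=2}+sc\,\Phi_{\hat b}).
$$
The quantity to be bounded equals
\begin{equation}\label{solve}
A=\frac{\mathcal R_1+sck_1\mathcal R_2}{1-s^2c^2k_1k_2}.
\end{equation}
For every index $j$ define a weight and an error,
$$
\delta_j=\eta_s+(1-\tau c)+\mathbf 1(j\text{ lies in exactly one of }\Pi,\Pi'),\qquad \zeta_j=\sum_{r\leq4}|G^r_{jj}-M^r_j| .
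$$
Put $\delta=L^{-1}\sum_j\delta_j$ and $\zeta=\sum_j\delta_j\zeta_j/\sum_j\delta_j$. Applying Lemma \ref{entry} with the law of $\mathbf j$ proportional to $\delta_j$ gives $\|\zeta\|_4\leq CK^{-1/2}$.

The denominator in \eqref{solve} has modulus at least $\delta/C$. For $\tau=1$ this follows from \eqref{overlap}, and for $\tau=0$ from $2\kappa\leq\theta+\theta'\leq2\pi-2\kappa$. We must therefore gain a factor $\delta$ in $\mathcal R_b$. To do so, we integrate by parts in the difference $H^1-\tau H^{p'}$.

For $q\in\{p_1,\dots,p_4\}$, let $\Delta^q_{ij}=S^{p_1q}_{ij}-\tau S^{p'q}_{ij}$. Whenever $T_{ji}\neq0$,
$$
|\Delta^q_{ij}|\leq C(\delta_i+\delta_j)/L .
$$
This is clear if $\delta_i+\delta_j\geq1$. Otherwise $\tau=1$ and both $i$ and $j$ lie in $\Pi$ and in $\Pi'$, and the bound follows from (A). Write $[B]_j$ for the sum of the norms of the $j$th row and column of a matrix $B$. By Cauchy--Schwarz,
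\begin{equation}\label{CS}
\frac1L\sum_{i,j}|\Delta^q_{ij}|\,|T_{ji}|\big(|B_{ij}|+|B_{ji}|\big)\leq\frac C{L^2}\sum_j\delta_j[T]_j[B]_j .
\end{equation}
By \eqref{ward}, $[G^r]_j\leq C(1+\zeta_j)^{1/2}\eta_s^{-1/2}$ and $[T]_j\leq C(1+\zeta_j)^{1/2}\eta_s^{-3/2}$. So \eqref{CS} is at most $C\delta(1+\zeta)/(\eta_sK)$ when $B$ is some $G^r$ or its adjoint. It is at most $C\delta(1+\zeta)/(\eta_sK)^2$ when $B$ is $L^{-1}$ times a product of three such resolvents separated by projections.

Apply \eqref{div} to $L^{-1}E_{\hat b}TE_b$ at $p_1$, and subtract $\tau$ times the same identity at $p'$. Call the resulting vector field $\cD_b$ and its divergence $U_b$. For every $B$, the left side of \eqref{CS} bounds $|\Tr B\,\cD_bH^q|$. Hence
\begin{equation}\label{Db}
|\cD_bY^r|\leq\frac{C\delta(1+\zeta)}{\eta_sK},\qquad |\cD_b\Phi_1|+|\cD_b\overline{\Phi_1}|\leq\frac{C\delta(1+\zeta)}{(\eta_sK)^2}.
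\end{equation}
Let $\tilde g_b=L^{-1}\Tr E_b\Pi'G$ and $\tilde g_b'=L^{-1}\Tr E_b\Pi G'$. Using $dT=-G(dH^1)T-T(dH^{p'})G'$ and $E_bH^{p'}=H^{p'}E_{\hat b}$, we compute
\begin{multline*}
U_b=(z_b+sg_{\hat b})\Phi_b+\tilde g'_b(\mathbf 1_{b=2}+sc\,\Phi_{\hat b})
-\tau\Big[(z'_{\hat b}+sg'_b)\Phi_{\hat b}+\tilde g_{\hat b}(\mathbf 1_{\hat b=2}+sc\,\Phi_b)\Big]\\
+\frac\sigma L\sum_{i\text{ of type }b}\ \sum_j\big(\Delta^{p_1}_{ij}G_{ji}+\Delta^{p'}_{ij}G'_{ji}\big)T_{ji}.
\end{multline*}
The last sum is controlled by \eqref{CS}. In $g,g',\tilde g,\tilde g'$, replace each diagonal resolvent entry by the corresponding $M_j$ or $M'_j$. By \eqref{dyson}, the first line becomes $-\mathcal R_b/M_b+\tau\mathcal R_{\hat b}/M'_{\hat b}$.

To bound the cost of this replacement, note that the random parts of the coefficients of $\Phi_b$ and $\Phi_{\hat b}$ are $s(g_{\hat b}-\tau c\tilde g_{\hat b})$ and $s(c\tilde g'_b-\tau g'_b)$. In these combinations the $j$th diagonal entry has weight at most $\delta_j/L$, so they change by at most $\delta\zeta$. The terms without $\Phi$ change by at most $L^{-1}\sum_j\zeta_j\leq\delta\zeta/\eta_s$. Also, $|\Phi_b|\leq C\sqrt{\Gamma\Gamma'}/\eta_s$. Therefore
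$$
U_b=-\frac{\mathcal R_b}{M_b}+\tau\frac{\mathcal R_{\hat b}}{M'_{\hat b}}+O\Big(\frac\delta{\eta_s}\Big(\zeta\sqrt{\Gamma\Gamma'}+\frac1K\Big)\Big),\qquad b=1,2 .
$$
This linear system for $(\mathcal R_1,\mathcal R_2)$ has determinant $1/w-\tau/w'$. Its modulus is at least $1/C$, because for $\tau=1$ the numbers $w,w'$ lie in compact subsets of opposite open half--planes.

By \eqref{solve}, $A$ is thus a combination of $U_1$ and $U_2$, with coefficients of size $O(1/\delta)$ depending only on $(p_1,p_2)$, plus an error of $L^2$ norm at most $C\eta_s^{-1}K^{-1/2}$. Lemma \ref{moment} with $k=2$ and \eqref{Db} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{compare}}

Independently of the matrices and for each $k$ independently, take standard real Brownian motions $\xi_k(a,\cdot)$ with correlations $R(a,a')^k$. The process
$$
\cG^p_s=\frac\sigma2\log(1-s^2\omega^2)+\sqrt{\frac2\beta}\sum_{k\geq1}\frac{\xi_k(a,s^{2k})}{\sqrt k}\,\omega^k
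$$
has independent increments, starts from $0$, and has the law of $\cG$ at $s=1$. Its drift, and the density of its bracket with $\cG^{p'}$ or $\overline{\cG^{p'}}$, are
$$
-\frac{\sigma s\omega^2}{1-s^2\omega^2}\qquad\text{and}\qquad\frac2\beta\cdot\frac{2sR(a,a')\omega\omega'}{1-s^2R(a,a')\omega\omega'} .
$$
By \eqref{ito}, the corresponding quantities for $X$ are
$$
-Lf_1f_2-\frac\sigma L\Tr E_1GE_2G\qquad\text{and}\qquad\frac2\beta\cdot\frac cL\sum_{b=1,2}\Tr E_bGE_{\hat b}G' .
$$
Let $u_p$ and $u_{pq}$ be the differences between the drifts and between the bracket densities of $\Re(\lambda X_s)$ and $\Re(\lambda\cG_s)$.

Put $y_s^p=\Re\big(\lambda(X_s^p+\cG_1^p-\cG_s^p)\big)$ and $\Psi(y)=\phi(\log\sum_p\varrho_pe^{y^p})$. It\^o's formula for $X_s$ and the backward heat equation for $\cG_1-\cG_s$ give
$$
\frac d{ds}\E\Psi(y_s)=\E\Big[\sum_pu_p\,\partial_p\Psi(y_s)+\frac12\sum_{p,q}u_{pq}\,\partial_p\partial_q\Psi(y_s)\Big].
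$$
Normalize $\|\phi'\|_\infty+\|\phi''\|_\infty=1$. If $\varpi$ is the probability vector proportional to $\varrho_pe^{y_s^p}$, then $|\partial_p\Psi|\leq\varpi_p$ and $|\partial_p\partial_q\Psi|\leq\varpi_p\varpi_q+\mathbf 1_{p=q}\varpi_p$. Condition on $\cG_1-\cG_s$ and absorb it into $\varrho$. Then $\varpi$ is the Gibbs measure of Section 2.2, whose estimates are uniform in $\varrho$. Lemmas \ref{average} and \ref{two} give
$$
\Big|\frac d{ds}\E\Psi(y_s)\Big|\leq\frac C{L\eta_s^2}+\frac C{L^{1/2}\eta_s^{3/2}} .
$$
The integral over $s\in[0,1]$ is at most $C(L\eta)^{-1/2}$. \qed

\medskip

We record two consequences. First, taking $\phi(x)=\phi_0((x-m)/y)$ with $y$ large shows that if $F(\cG)-m$ is bounded above, or below, in probability, then so is $F(X)-m$. This holds even when $L\eta$ is a fixed constant. Second, the same bounds on the derivatives of $\Psi$ give the following standard fact (compare \cite{Ch}). If the means and covariances of two real Gaussian fields $y,y'$ differ by at most $\epsilon$, then
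\begin{equation}\label{GG}
\Big|\E\phi\Big(\log\int e^{y}d\varrho\Big)-\E\phi\Big(\log\int e^{y'}d\varrho\Big)\Big|\leq2\epsilon\big(\|\phi'\|_\infty+\|\phi''\|_\infty\big).
\end{equation}

\subsection{The Gaussian free energy}

Give $[0,1]^{d_0+1}\times[0,1]$ the metric $\mathsf d((x,t),(x',t'))=\max(\|x-x'\|_\infty,|t-t'|^\alpha)$. The last factor is omitted if time is frozen. Let $V_L$ be the grid with mesh $1/L$ in $x$ and $1/\lceil L^{1/\alpha}\rceil$ in $t$. A ball in $V_L$ of radius $r\in[1/L,1]$ has $\asymp(rL)^d$ points. The next lemma uses the method of \cite{BZ,DRZ}. We give the proof because $d$ need not be an integer.

\begin{lemma}\label{gauss}
Let $(S,\varrho)$ be a measure space with a map $v:S\to V_L$ whose fibers have mass $O(1)$. Let $\gamma$ be a Gaussian field on $S$ with mean $O(1)$ and covariance $-\log(\mathsf d(v(p),v(q))+1/L)+O(1)$. For fixed $\lambda>\sqrt{2d}$, the variables $\lambda^{-1}\log\int e^{\lambda\gamma}d\varrho-m_L$ are bounded above in probability. If all fibers have mass $\asymp1$, they are tight.
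\end{lemma}

\begin{proof}
By \eqref{GG}, we may replace $\gamma$ by any centered field with the same covariance up to $O(1)$. For $x\in V_L$ and $1\leq j\leq\log L$, let $\chi_j(x)$ be the unit vector in $\ell^2(V_L)$ proportional to $(1-2e^j\mathsf d(x,\cdot))_+$. Then $\|\chi_j(x)-\chi_j(x')\|\leq Ce^j\mathsf d(x,x')$, and these vectors are orthogonal if $\mathsf d(x,x')\geq e^{-j}$. Let $\gamma_j$ be independent centered Gaussian fields with covariances $\langle\chi_j(x),\chi_j(x')\rangle$. We may take $\gamma=\sum_j\gamma_j\circ v$, and it suffices to treat the counting measure on $V_L$.

\emph{Upper bound.} Bisect the box repeatedly across its longest side in the metric $\mathsf d$. After $l$ steps, the cells have diameter $\asymp2^{-l/d}$. Stop after $\lceil d\log_2L\rceil$ steps, when each cell has $O(1)$ grid points. Let $\mathcal B$ be the branching random walk on this binary tree with $N(0,d^{-1}\log2)$ increments. Its variance is $\log L+O(1)$, and its covariance is at most that of $\gamma+\xi$, for an independent normal variable $\xi$ of variance $C$.

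In our normalization, \cite[Proposition 2.1]{Ma} states that the sum of $e^{\lambda(\mathcal B-m_L)}$ over the leaves is bounded in probability for $\lambda>\sqrt{2d}$. Kahane's inequality \cite{Ka} states that the expectation of a convex function of a sum of normalized exponentials increases with the covariances. Applied to the functions $x\mapsto e^{-yx}$, it transfers this bound to $\gamma$.

\emph{Lower bound.} For a standard Gaussian random walk $S$ and $x,y\geq0$, we use the ballot estimate
$$
\PP\Big(\max_{l\leq n}S_l\leq x,\ x-S_n\in[y,y+1]\Big)\leq C(1+x)(1+y)(1+n)^{-3/2}
$$
from \cite[Lemma 4.3]{Ma}. For $x=1$ and $y=0$, the reflection principle for Brownian motion gives a matching lower bound.

Fix an integer $r\geq1$ and a ball $B$ of radius $e^{-r}$. Put $n=\lfloor\log L\rfloor-r$, $S_l(x)=\sum_{r<j\leq r+l}\gamma_j(x)$ and $b=\sqrt{2d}-\frac{3\log n}{2\sqrt{2d}\,n}$. Let $A_x$ be the event that $S_l(x)\leq bl+1$ for all $l\leq n$ and $S_n(x)\geq bn$. A change of drift gives $\PP(A_x)\geq e^{-b^2n/2}n^{-3/2}/C\geq e^{-dn}/C$. So the number $N$ of $x\in B$ for which $A_x$ occurs has $\E N\geq1/C$.

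For $x,x'\in B$, let $j\geq0$ be the least integer with $\mathsf d(x,x')\geq e^{-r-j-1}$, capped at $n$. There are $O(e^{d(2n-j)})$ pairs with a given $j$, and their walks have independent increments after step $j$. Let $y=bj+1-S_j$ be the depth below the barrier. The probability of reaching depth in $[y,y+1]$ without crossing the barrier, and the conditional probability $q(y)$ of completing the event from depth $y$, are at most
$$
C(1+y)e^{by-b^2j/2}(1+j)^{-3/2}\qquad\text{and}\qquad C(1+y)e^{-by-b^2(n-j)/2}(1+n-j)^{-3/2}.
$$
Using $2q(y)q(y')\leq q(y)^2+q(y')^2$ and summing over depths, we get
$$
\E N^2\leq C\sum_{j=0}^n\frac{n^{3/2}\,n^{3(n-j)/2n}}{(1+j)^{3/2}(1+n-j)^3}\leq C,
$$
because $n^{(n-j)/n}\leq C(1+n-j)$. Thus $\PP(N\geq1)\geq1/C$ for large $L$, with $C$ independent of $r$.

There are $\asymp e^{dr}$ such balls at mutual distance at least $e^{-r}$, and the fields $S$ on them are independent. So with probability tending to $1$ as $r\to\infty$, some point has $S_n\geq bn=m_L-O(r)$. At that point the remaining sum $\sum_{j\leq r}\gamma_j$ is an independent $N(0,r)$ variable. Hence $\max\gamma-m_L$ is bounded below in probability, and the free energy is at least the maximum.
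\end{proof}

\subsection{Proofs of Theorems \ref{max} and \ref{lead}}

Fix $\lambda>\sqrt{2d}$ and an even $k>4/\alpha$ (any even $k$ if time is frozen). From now on $s=1$ and $\eta=K/L$, where $K$ is a constant large enough for the results above. Write $\cM=\cM(\mathcal A_L(\mathcal Q))$.

The field $\sqrt\beta\,\Re(\varepsilon\cG)$ has bounded mean and covariance
\begin{equation}\label{cov}
-\log\big|1-R(a,a')\omega\overline{\omega'}\big|+O(1)=-\log\big(1-R(a,a')+|\theta-\theta'|+1/L\big)+O(1).
\end{equation}
Parametrize $\mathcal Q$ and an interval of angles affinely by $[0,1]^{d_0+1}$. By \eqref{overlap} and (B), the covariance \eqref{cov} is of the form required in Lemma \ref{gauss}. By Theorem \ref{compare}, the conclusions of that lemma hold for the field $h_a(\theta,\eta)$.

\medskip

\emph{Step 1: the lower bound.} Use the grid $V_L$ with angles in the middle third of $[\theta_0,\theta_1]$, and let $F_\lambda=\lambda^{-1}\log\sum_{V_L}e^{\lambda h}$. Since $\sum e^{2\lambda h}\leq e^{\lambda\max h}\sum e^{\lambda h}$,
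\begin{equation}\label{low1}
\max_{V_L}h_a(\theta,\eta)\geq2F_{2\lambda}-F_\lambda,
\end{equation}
and the right side is $m_L$ plus a tight error.

As a function of $z$ in the upper half--plane, $h_a$ is the Poisson integral of its boundary values. By \eqref{norm}, with probability tending to one, $\Tr W_a\leq CL$ for all $a$. On this event the boundary value at $x$ is at most $CL(1+|\log|x||)$, by concavity of the logarithm. For $x$ outside the interval corresponding to $[\theta_0,\theta_1]$, the Poisson kernel is at most $C\eta/(1+x^2)$. Therefore, for $\theta$ in the middle third,
\begin{equation}\label{low2}
h_a(\theta,\eta)\leq(1-O(\eta))\cM+CK .
\end{equation}
So $\cM-m_L$ is bounded below in probability.

\medskip

\emph{Step 2: removing the smoothing.} Let $|\theta-\theta'|\leq\pi/L$, and let $x$ and $z$ correspond to $(\theta,0)$ and $(\theta',\eta)$. Then $|x-z|\leq C\eta$ and $\Im z\asymp\eta$. For an eigenvalue $x_i$, the number $v_i=(x-z)/(z-x_i)$ is bounded. For each of our three values of $\varepsilon$ it follows that
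$$
\Re\big(\varepsilon(\log(x-x_i)-\log(z-x_i))\big)\leq\Re(\varepsilon v_i)+C|v_i|^2 .
$$
Indeed, this is Taylor's formula if $|v_i|\leq1/2$, and otherwise the left side is bounded above.

Since $\sum_i(x_i-z)^{-1}=Lg_2/\sqrt z$, both $|\sum_iv_i|$ and $\sum_i|v_i|^2$ are at most $CK|g_2|$. The term \eqref{MP} changes by $O(K)$. Hence
\begin{equation}\label{up}
h_a(\theta,0)\leq\tilde h_a(\theta'):=h_a(\theta',\eta)+C_0K\sqrt{1+|g_2|^2},
\end{equation}
with $C_0$ independent of $K$.

By \eqref{ward}, $K|dg_2|\leq C\|G\|_\HS\|dH^p\|_\HS$, again with $C$ independent of $K$. So Lemma \ref{average} applies to $\tilde Y=\lambda\tilde h$ and its Gibbs measure $\tilde\varpi$, for any $\varrho$. Jensen's inequality gives
\begin{equation}\label{jensen}
0\leq\log\int e^{\lambda\tilde h}d\varrho-\log\int e^{\lambda h}d\varrho\leq\lambda C_0K\int\Gamma\,d\tilde\varpi,
\end{equation}
and the right side has bounded expectation. If time is frozen, let $\varrho$ be the counting measure on the pairs $(I,J)$ that occur and on the grid of angles in $[\theta_0,\theta_1]$. Then \eqref{up}, \eqref{jensen} and Lemma \ref{gauss} bound $\cM-m_L$ from above, which completes the proof in that case.

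\medskip

\emph{Step 3: continuous time.} Refine the time grid dyadically up to level $l_0$. Following the idea of Maurey and Pisier \cite{Pi}, join consecutive times $t,t'$ of level $l$ by an arc of variables with unit variance,
$$
Z^x=\frac{(1-x)Z(t)+xZ(t')}{\sqrt{1-2x(1-x)(1-c(t,t'))}},\qquad 0\leq x\leq1 .
$$
The derivative $\dot Z^x$ is independent of $Z^x$. By (B), the variance of its entries, and their covariance with the entries at any point of any arc, are $O(2^{-l\alpha}/L)$. In particular, the union of the arcs is a new time set which satisfies (A) uniformly in $l_0$.

On this set put unit masses at the original grid times, and the measure $4^{-l}dx$ on each arc of level $l$. Let $\varrho$ be the product of this measure with the counting measure on the pairs $(I,J)$ and the grid angles. Mapping each point to a nearest point of $V_L$ gives fibers of mass $O(1)$. Put $\mathcal Z=\int e^{\tilde Y}d\varrho$. By Lemma \ref{gauss}, Theorem \ref{compare} and \eqref{jensen}, $\log\mathcal Z-\lambda m_L$ is bounded above in probability, uniformly in $l_0$.

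Set $A=2^{l\alpha/2}\partial_x\tilde Y$ on the arcs of level $l$, and $A=0$ on the atoms. Then $A=\sum_{i,j}\dot H^p_{ij}T_{ji}$, where $T$ is a function of $H^p$ with $\|T\|_\HS\leq C2^{l\alpha/2}\|G\|_\HS$. Since $\dot H^p$ is independent of $H^p$, formula \eqref{div} for $\dot H^p$ shows that $A$ is itself a divergence. Its vector field annihilates $H^p$ and satisfies
$$
\|\cD\dot H^p\|_\HS+\|\cD H^q\|_\HS\leq C2^{-l\alpha}L^{-2}\|T\|_\HS .
$$
As $\|G\|_\HS^2\leq CL^2\Gamma$, we get $|\cD A|\leq C\Gamma$ and $|\cD\tilde Y^r|\leq C\sqrt{\Gamma\,\Gamma^r}$. Lemmas \ref{moment} and \ref{average} give $\E\int|A|^kd\tilde\varpi\leq C$.

By H\"older's inequality, the variation of $e^{\tilde Y/k}$ along an arc of level $l$ is at most
$$
2^{-l\alpha/2}\Big(\int_0^1e^{\tilde Y}|A|^kdx\Big)^{1/k}\leq2^{-l\alpha/2}\Big(4^l\mathcal Z\int|A|^kd\tilde\varpi\Big)^{1/k}.
$$
This is summable in $l$ because $k>4/\alpha$. Every dyadic time is reached from a grid time by at most one arc of each level. So the maximum of $e^{\lambda\tilde h}$ over the times of level at most $l_0$ is at most $C\mathcal Z(1+\int|A|^kd\tilde\varpi)$. Let $l_0\to\infty$, and use the continuity of $\tilde h$ together with \eqref{up}. We find that $\cM-m_L$ is bounded above in probability. This proves Theorem \ref{max}. \qed

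\medskip

For Theorem \ref{lead}, fix any $\lambda>0$. Let $F_\lambda$ be the free energy of $h$ over $\mathcal A_L$ and the angles in $[\theta_0,\theta_1]\cap L^{-1}\mathbb Z$. Let $F_\lambda^{\mathrm{mid}}$ be the same quantity for the middle third of the angles. These, and their Gaussian counterparts, differ from the corresponding maxima by at most $C_1\lambda^{-1}\log L$, where $C_1$ does not depend on $\lambda$.

The Gaussian free energies have variance $O(\log L)$, by the Poincar\'e inequality. So Theorem \ref{compare} shows that $F_\lambda$ and $F_\lambda^{\mathrm{mid}}$ lie within $o(\log L)$ of the means of their Gaussian counterparts, in probability. By \eqref{GG} and \eqref{cov}, these means change by $O(1)$ if $\eta$ is replaced by $1/L$, or if the set of angles is translated inside $[\theta_0,\theta_1]$. Four translates of the middle third cover all the angles, so the two means agree up to $O(\sqrt{\log L})$. Finally, \eqref{low2}, \eqref{up} and \eqref{jensen} give
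$$
F^{\mathrm{mid}}_\lambda-C_1\lambda^{-1}\log L-O(1)\leq\cM(\mathcal A_L)\leq F_\lambda+O(1),
$$
with errors that are bounded in probability. Let $L\to\infty$ and then $\lambda\to\infty$. \qed

\section{Examples}

\textbf{Corners and sliding windows}. Take complex Ornstein--Uhlenbeck entries. Let $N(x,n,t)$ be the number of eigenvalues larger than $x$ of the Wishart matrix built from the $L\times n$ corner at time $t$, and let $\bar N(x,n)$ be its Marchenko--Pastur approximation. Let $n\in[L/2,L]$ and $t\in[0,1]$, and let $x$ range over the part of the bulk with $\theta\in[\theta_0,\theta_1]$. Then $d=3$, and Theorem \ref{max} gives
$$
\sup_{x,n,t}\big|N(x,n,t)-\bar N(x,n)\big|=\frac{\sqrt3}\pi\Big(\log L-\frac14\log\log L\Big)+O(1),
$$
with a tight error. If the number of rows also varies, or if a window of fixed size slides in both directions, then $d=4$ and the answer is $\frac2\pi(\log L-\frac3{16}\log\log L)$. For corners with the non--Markov evolution $c(t,t')=e^{-|t-t'|^{2/3}}$, we have $d=7/2$. In the real case, all of these values are multiplied by $\sqrt2$.

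\medskip

\textbf{Multiplicative chaos}. Assume (B) with $\alpha=1$, so that $d=d_0+2$. Let $\gamma_\eta$ be the field $\sqrt\beta\,\Re(\varepsilon\cG(\cdot,\eta))$ on $\mathcal Q\times[0,1]\times[\theta_0,\theta_1]$, with the cardinalities in $R$ replaced by lengths of intervals.

\begin{corollary}
If $0<\lambda<\sqrt{2d}$, $\eta\to0$ and $L\eta\to\infty$, then the random measure $e^{\lambda h_a(\theta,\eta)}(\E e^{\lambda\gamma_\eta})^{-1}du\,dt\,d\theta$ converges in law to the Gaussian multiplicative chaos of $\gamma_0$ with parameter $\lambda$.
\end{corollary}

\begin{proof}
Replacing cardinalities by lengths changes $R$ by $O(1/L)$, and hence changes the covariances by $O(1/(L\eta))$. Apply Theorem \ref{compare} and \eqref{GG} with $\phi(x)=\exp(-e^x)$. They show that the Laplace functional of our measure is within $o(1)$ of that of the measure built from $\gamma_\eta$.

The covariance of $\gamma_\eta$ is $-\log(|x-y|+\eta)+O(1)$, so the total masses of the latter measures are uniformly integrable for $\lambda<\sqrt{2d}$ \cite{Ka}. By \cite[Theorem 25]{Sh}, uniformly integrable chaoses converge to the chaos of the limiting field whenever the covariances, and the pairings with each Cameron--Martin vector, converge in measure. Both conditions follow from the series defining $\cG$.
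\end{proof}

\textbf{Non--Gaussian entries}. The Green function comparison method of \cite{EYY} extends Theorem \ref{max} to other entries at discrete times.

\begin{corollary}
Let the $Z_{ij}$ be independent processes with $\sup_{i,j,t}\E|Z_{ij}(t)|^k<\infty$ for every $k$. Suppose that the joint moments of order at most four of their real and imaginary parts, at arbitrary times, agree with those of a Gaussian process as in Theorem \ref{max}. Then that theorem holds, with $t$ restricted to the multiples of $1/\lceil L^{1/\alpha}\rceil$ when $\mathcal T=[0,1]$.
\end{corollary}

\begin{proof}
By the moment assumption, $\max_a\Tr W_a\leq CL$ with probability tending to one. On this event, \eqref{low1}, \eqref{low2} and \eqref{up} bound $\cM$ on both sides in terms of free energies $F$ of $h$ and $\tilde h$ over polynomially many points. So it suffices to show that $\E\phi(F-m_L)$ is within $o(1)$ of its value for Gaussian entries, whenever $\phi$ and its first five derivatives are bounded.

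Replace the $O(L^2)$ entry processes by Gaussian ones, one at a time. We use the local Marchenko--Pastur law \cite{KY} for independent standardized entries with bounded moments, extended down to $\eta\geq1/L$ by the usual monotonicity in $\eta$. It states that in the bulk all entries of $G$ are $O(L^\epsilon)$, outside an event of probability $O(L^{-A})$, for any $\epsilon,A>0$. By the resolvent expansion, this persists when the entry being replaced is multiplied by any $x\in[0,1]$.

On this event, \eqref{ward} shows that the $m$th derivatives in $x$ of $h$ and $\tilde h$ are $O(L^{-m/2+C\epsilon})$ for $1\leq m\leq5$. The same then holds for $\phi(F-m_L)$. Off this event, the derivatives are bounded polynomially in $L$ and the entry. Expand at $x=0$ to fourth order. The expectations of these terms agree for the two laws, and the remainders sum to $O(L^{-1/2+C\epsilon})$.
\end{proof}

\end{document}
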